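# Fair k-center Clustering with Outliers in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center clustering with outliers selects $k$ of $n$ points, subject to group quotas, so that all but $z$ points are close to a selected point. Amagata (2024) gave an $O(nk)$ time algorithm that is almost 3-approximate and removes $(1+\epsilon)z$ points, but its guaranteed success probability is exponentially small in $k$. Given the same guess of the optimal radius, we obtain the same quality with certainty, in $O(n)$ space and $O(\frac{nk}{\epsilon}\log\frac{2}{\epsilon})$ expected time for $\epsilon\le1$. A lower bound shows that this dependence on $n$, $k$ and $\epsilon$ is optimal up to the factor $\log\frac2\epsilon$, whatever the approximation ratio. At a polylogarithmic cost, the guess can be dropped and the ratio becomes exactly 3. We also allow $\epsilon=0$. For fixed numbers of centers and groups, removing only $z$ points takes $O(n+z^2\log z)$ expected time, which is again optimal up to the logarithm.

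## 1 Introduction

A large dataset is often summarized by the centers of a $k$-center clustering. Such a summary should represent the demographic groups in the data, which leads to a quota on the number of centers from each group (Kleindessner et al., 2019). It should also not be determined by a few noisy points, which leads to a budget of outliers (Charikar et al., 2001).

With quotas alone, a 3-approximation takes $O(nk)$ time (Jones et al., 2020). With both requirements, the known 3-approximations solve linear programs (Harris et al., 2019; Chakrabarty and Negahbani, 2019). Amagata (2024) reached $O(nk)$ time and ratio $3+\gamma$ by removing $(1+\epsilon)z$ points, with success probability at least
$$\Big(1-\frac zn\Big)\Big(\frac{\epsilon}{1+\epsilon}\Big)^{k-1}.$$
For the default parameters of that paper, $k=100$ and $\epsilon=9$, this bound is below $3\cdot10^{-5}$. We remove the exponential loss, and we determine up to a logarithm the worst-case price of a small $\epsilon$.

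### 1.1 Preliminary

Let $P$ be a set of $n$ points with a metric $dist$, partitioned into nonempty groups $P_1,\dots,P_m$ with quotas $k_1,\dots,k_m$. Evaluating a distance and drawing a uniform sample take constant time. Write $dist(p,S)=\min_{s\in S}dist(p,s)$, with $dist(p,\varnothing)=\infty$.

**Definition 1 (Fair set).** *A set $S\subseteq P$ is fair if $|S|=k$ and $|S\cap P_i|\le k_i$ for every $i$.*

We assume that a fair set exists. Let $r^*$ be the least radius for which some fair set $S^*$ has all but at most $z$ points within distance $r^*$, where $z<n$. Fix such an $S^*$. Points within $r^*$ of $S^*$ are *inliers*, and the others are *outliers*. For each inlier $p$, fix a nearest center $c(p)\in S^*$.

**Definition 2 (Fair $(k,(1+\epsilon)z)$-center clustering).** *Let $\epsilon\ge0$. A solution of radius $\rho$ is a fair set $S$ such that at most $(1+\epsilon)z$ points have $dist(p,S)>\rho$. These points are removed. A solution of radius $\lambda r^*$ is a $\lambda$-approximation.*

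We use three abbreviations, with $1/0=\infty$:
$$\Delta=\lfloor\epsilon z\rfloor+1,\qquad B=z+\Delta,\qquad \mu=\frac B\Delta\le1+\min\Big\{z,\frac1\epsilon\Big\}.$$
An integer is at most $(1+\epsilon)z$ exactly when it is less than $B$.

### 1.2 Why Known Techniques Do Not Suffice

The analysis of Amagata (2024) needs every sampled point to be an inlier. This requirement causes the exponent $k-1$. A natural remedy is to sample more points and then keep the best $k$.

Two difficulties arise. First, a sampled outlier may absorb inliers, which are lost if it is not kept. We show that this loss is balanced in expectation. Second, a run may need about $k/\epsilon$ samples, while Markov's inequality turns the balance into a success probability of only about $\epsilon$. This route leads to time of order $nk/\epsilon^2$.

Our main lemma shows that the two factors $1/\epsilon$ do not multiply. If $\tau$ is the number of samples a run needs in order to succeed, then $\mathbb E[k/\max\{\tau,k\}]=\Omega(1/\mu)$. Hence, when success is rare, short runs are enough to obtain it.

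### 1.3 Our Contribution

**Main result.** Let $T=nk\mu\log(2\mu)$.

**Theorem 1.** *Let $\epsilon\ge0$.*

*(i) Given $r\ge r^*$, Algorithm 1 returns a solution of radius $3r$ with probability 1. It uses $O(n)$ space and $O(T)$ expected time. For $0<\delta\le\frac12$, it stops within $O(T\log\frac1\delta)$ time with probability at least $1-\delta$.*

*(ii) Without a guess of $r^*$, a 3-approximation can be found in $O(T\log^3n)$ time with probability at least $1-1/n$.*

Amagata's theorem assumes a guess with $r^*\le r\le(1+\gamma/3)r^*$. With this guess and constant $\epsilon>0$, part (i) keeps its ratio, number of removed points, space and (in expectation) time, and raises the success probability to 1. The ratio in part (ii) is the best possible, since any constant below 3 is NP-hard to achieve already for $z=0$ and two groups (Thejaswi, 2026).

**Optimality.** The following bound holds for every approximation ratio.

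**Theorem 2.** *Let $k\ge3$, $48k\le z\le n/6$, $0\le\epsilon\le1/10$ and $\lambda\ge1$. An algorithm that returns a $\lambda$-approximation with probability at least $1/2$ needs*
$$\Omega\big(nk+z\min\{z,\,k/\epsilon\}\big)$$
*distance evaluations, even if $m=2$ and $r^*$ is given.*

Within this range, Theorem 1(i) is therefore optimal for constant $\epsilon>0$ and every $z$. For $z=\Theta(n)$ and every $\epsilon\ge k/z$, it is optimal up to the factor $\log(1/\epsilon)$.

**Few outliers.** When $z\ll n$, the dependence on $\epsilon$ can be separated from $n$.

**Theorem 3.** *Given $\epsilon\ge0$ and $r\ge r^*$, one can find, with probability 1,*

*(i) a solution of radius $4r$ in $O\big(nk+k^2(k+z)\mu\log(2\mu)\big)$ expected time;*

*(ii) a solution of radius $3r$ in $O(nk)+(2mk)^{O(k)}(z+1)\mu\log(2\mu)$ expected time.*

For fixed $k$ and $m$, part (ii) matches Theorem 2 up to the factor $\log(2\mu)$ throughout its range, including $\epsilon=0$. Table 1 compares these results with earlier ones.

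**Table 1:** Guarantees in general metrics, for $0<\epsilon\le1$. Rows with ratio $3+\gamma$ use a guess of $r^*$.

| Result | Ratio | Removed | Time | Success probability |
|---|---|---|---|---|
| Harris et al. (2019) | $3$ | $z$ | polynomial, solves an LP | $1$ |
| Anegg et al. (2023) | $5$ | $z$ | polynomial | $1$ |
| Amagata (2024) | $3+\gamma$ | $(1+\epsilon)z$ | $O(nk)$ | $(1-\frac zn)(\frac\epsilon{1+\epsilon})^{k-1}$ |
| Theorem 1(i) | $3+\gamma$ | $(1+\epsilon)z$ | $O(\frac{nk}\epsilon\log\frac2\epsilon)$, expected | $1$ |
| Theorem 1(ii) | $3$ | $(1+\epsilon)z$ | $O(\frac{nk}\epsilon\log\frac2\epsilon\log^3n)$ | $1-1/n$ |
| Theorem 3(ii), fixed $k,m$ | $3+\gamma$ | $z$ | $O(n+z^2\log z)$, expected | $1$ |

Proofs not given in Section 3 are in Appendix A.

## 2 Related Work

**Matroid center with outliers.** Quotas form a matroid, so our problem is a case of robust matroid center. Chen et al. (2016) gave a 7-approximation for it, and Anegg et al. (2023) gave a combinatorial 5-approximation. Harris et al. (2019) and Chakrabarty and Negahbani (2019) achieved ratio 3. These two works choose well-separated representatives, weight each by the number of points it absorbs, and select representatives of maximum total weight. We use the same scheme. They order the representatives by a fractional solution, whereas we use a random order and stop early. Pietracaprina et al. (2020) gave coreset algorithms whose efficiency depends on the doubling dimension.

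**Sampling in the presence of outliers.** Amagata's algorithm, the closest earlier work, builds on Bhaskara et al. (2019), who sample uniformly among points far from all earlier samples. We use this rule too. It is also the pivot process of Ailon et al. (2008), run on a threshold graph. Without quotas, exponentially small success bounds also appear in Ding et al. (2019) and Forster et al. (2026). Grunau and Rozhoň (2022) use $O(k/\epsilon)$ samples for $k$-means with outliers.

**Query lower bounds.** Grunau and Rozhoň (2022) prove an $\Omega(nk^2/z)$ bound without quotas. They also note an $\Omega(z^2)$ bound for $\epsilon=0$, using a hidden close pair as in Indyk (1999). Our constructions adapt both ideas. With quotas, the first bound becomes $\Omega(nk)$ and no longer decreases with $z$.

**General tools.** Giving equal time to runs of geometrically increasing lengths is the restart idea of Luby et al. (1993). We remove the guess by parametric search (Megiddo, 1983).

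## 3 Our Algorithm

Fix a radius $r$. The *pivot process* on a set $V\subseteq P$ starts with $U_0=V$. At step $t$, it draws a *pivot* $p_t$ uniformly from $U_{t-1}$, forms the *cell*
$$C(p_t)=\{q\in U_{t-1}: dist(q,p_t)\le2r\},$$
and sets $U_t=U_{t-1}\setminus C(p_t)$. It ends when no point remains.

A pivot $p$ is *adjacent* to group $i$ if some point of $P_i$, called a *witness*, is within $r$ of $p$. A set of pivots is *matchable* if it has at most $k$ members and they can be assigned to adjacent groups, with at most $k_i$ assigned to group $i$.

A *trial* runs the pivot process for a limited number of steps and then selects a matchable set of maximum total cell size. A *round* contains many short trials and a few long ones. All trials are independent.

**Algorithm 1:** Fair clustering by restarted pivots

```
Input: P, k, {k_1, ..., k_m}, z, ε, r
 1: L ← ⌈log₂(64μ)⌉
 2: loop                                          ▷ one round
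 3:   for j = 0, ..., L do
 4:     repeat 2^(L+1−j) times                    ▷ one trial
 5:       run the pivot process on P for at most K = 2^j·k steps
 6:       find the groups adjacent to each pivot, with witnesses
 7:       J ← a matchable set maximizing Σ_{p∈J} |C(p)|
 8:       if n − Σ_{p∈J} |C(p)| < B then          ▷ the trial accepts
 9:         S ← the witnesses of J in their assigned groups
10:         extend S to a fair set and return it
```

### 3.1 Fairness Satisfaction and Time/Space Cost

**Lemma 1.** *For any $r\ge0$, an accepting trial returns a solution of radius $3r$.*

*Proof.* The set in line 9 has at most $k$ points and respects the quotas. While $|S|<k$, some group has $|S\cap P_i|<|S^*\cap P_i|\le\min\{k_i,|P_i|\}$, so a point can be added. Thus line 10 is possible. For $p\in J$, each point of $C(p)$ is within $2r+r$ of the witness of $p$. Fewer than $B$ points lie outside these cells. □

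**Proposition 1.** *A trial with limit $K$ takes $O(nK)$ time and $O(n)$ space. A round takes $O(T)$ time and $O(n)$ space.*

*Proof.* One scan of $P$ per pivot implements lines 5 and 6. Distinct pivots are more than $2r$ apart, so no point is a witness for two of them. The pivot–group graph therefore has at most $n$ edges.

The matchable sets form a matroid, namely a transversal matroid truncated to rank $k$. Hence line 7 is solved greedily: consider the pivots by decreasing cell size, and keep each one that leaves the set matchable. Each test is one search for an augmenting path and takes $O(n)$ time. Line 10 is one further scan.

For each $j$, the limits of the trials sum to $2^{L+1}k=O(k\mu)$. There are $O(\log(2\mu))$ values of $j$, and space is reused between trials. □

### 3.2 Approximation Bound and Success Probability

In this subsection, $r\ge r^*$.

**Fact 1.** *After an inlier $p$ is drawn as a pivot, no inlier $q$ with $c(q)=c(p)$ remains. Hence there are at most $k$ inlier pivots, and they form a matchable set.*

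*Proof.* Such a $q$ has $dist(p,q)\le2r^*\le2r$. So distinct inlier pivots have distinct optimal centers. Assign each inlier pivot $p$ to the group of $c(p)$. □

Run the pivot process on any fixed $V\subseteq P$ to its end. Let $X_t$ be the number of points of $V$ that are not in the cell of an inlier among $p_1,\dots,p_t$. Let $\tau$ be the first $t\ge0$ with $X_t<B$, and let $\tau=\infty$ if there is none. By Fact 1, a trial with limit $K$ accepts whenever $\tau\le K$.

**Lemma 2.** $\displaystyle\mathbb E\Big[\frac{k}{\max\{\tau,k\}}\Big]\ge\frac1{32\mu}.$

*Proof.* If $z=0$, every pivot is an inlier and $\tau\le k$. Assume $z\ge1$. Let $I_t$ be the number of inliers in $U_t$. For an inlier $q$, let $o_t(q)$ be the number of outliers in $U_t$ within $2r$ of $q$. Both quantities are nonincreasing in $t$.

*Step 1: two martingales.* Define
$$Y_t=B-X_t+I_t.$$
Then $Y_0\ge\Delta$ and $Y_t\le B$, and $\tau$ is the first time at which $Y_t>I_t$.

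If $p_t$ is an inlier, then $Y_t=Y_{t-1}+o_{t-1}(p_t)$. If $p_t$ is an outlier, then $Y$ decreases by the number of inliers in $C(p_t)$. Summed over all choices of $p_t$, the increases and the decreases both count the inlier–outlier pairs of $U_{t-1}$ at distance at most $2r$. Since $p_t$ is uniform, $Y$ is a martingale.

Let $N_t$ be the number of inliers among the first $t$ pivots, and put
$$\Lambda_t=\sum_{s=1}^t\frac{I_{s-1}}{|U_{s-1}|},\qquad A_t=k+N_t-\Lambda_t.$$
Then $A$ is a martingale with $A_0=k$. By Fact 1, $A_t\le2k-\Lambda_t$.

*Step 2: their product.* Write $x^+=\max\{x,0\}$, and let $Z_t=Y_t^+A_t^+$. Condition on the first $t-1$ pivots, and regard $Y_t^+$ and $A_t^+$ as functions of $p_t$. Any two choices $p,p'$ satisfy
$$\big(Y_t^+(p)-Y_t^+(p')\big)\big(A_t^+(p)-A_t^+(p')\big)\ge0.$$
Indeed, the second factor is zero if both points are inliers or both are outliers. If $p$ is an inlier and $p'$ is an outlier, both factors are nonnegative.

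Averaging over $p$ and $p'$ shows that the conditional covariance is nonnegative. With Jensen's inequality, the conditional expectations satisfy $\mathbb E[Z_t]\ge\mathbb E[Y_t^+]\,\mathbb E[A_t^+]\ge Z_{t-1}$. So $Z$ is a submartingale.

Let $\sigma$ be the first time at which $Z_t=0$ or $Y_t>I_t$. One of these holds when $U_t=\varnothing$, so $\sigma\le\min\{n,\tau\}$. On the event $G=\{Z_\sigma>0\}$ we have $\sigma=\tau$. Optional stopping gives $k\Delta\le\mathbb E[Z_\sigma]\le2k\,\mathbb E[Y_\sigma\mathbf 1_G]$, that is,
$$\mathbb E[Y_\sigma\mathbf 1_G]\ge\Delta/2.\tag{1}$$

The factor $A^+$ also controls how many inliers remain. If $s\ge1$ and $Z_s>0$, then
$$2k>\Lambda_s\ge s\,\frac{I_{s-1}}{I_{s-1}+z}.$$
Rearranging, we obtain
$$I_{s-1}<\frac{4kz}s\qquad\text{whenever }s\ge4k\text{ and }Z_s>0.\tag{2}$$

*Step 3: the last increase of $Y$.* For an inlier $q$ and $t\ge8k$, define
$$H_{q,t}=\{\sigma\ge t,\ q\in U_{t-1},\ o_{t-1}(q)>8kz/t\},\qquad H_q=\bigcup_{t\ge8k}H_{q,t}.$$
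The event $H_{q,t}$ is determined by the first $t-1$ pivots.

Suppose that $G$ occurs. If $\sigma<8k$, then $Y_\sigma\le B\le8kB/\max\{\tau,k\}$. If $\sigma\ge8k$, then $p_\sigma$ is an inlier, because $X$ decreases at time $\tau=\sigma$. In this case $Y_{\sigma-1}\le I_{\sigma-1}$ and (2) give $Y_\sigma\le4kz/\sigma+o_{\sigma-1}(p_\sigma)$. In all cases,
$$Y_\sigma\mathbf 1_G\le\frac{12kB}{\max\{\tau,k\}}+\sum_{q\text{ inlier}}\ \sum_{t\ge8k}o_{t-1}(q)\,\mathbf 1[H_{q,t}\text{ and }p_t=q].$$

The term indexed by $(q,t)$ has expectation $\mathbb E[\mathbf 1_{H_{q,t}}\,o_{t-1}(q)/|U_{t-1}|]$. This equals the probability that $H_{q,t}$ occurs and $p_t$ is an outlier whose cell contains $q$. For fixed $q$, these are disjoint subevents of $H_q$, since $q$ enters only one cell. Therefore
$$\mathbb E[Y_\sigma\mathbf 1_G]\le12kB\,\mathbb E\Big[\frac1{\max\{\tau,k\}}\Big]+\sum_q\Pr[H_q].\tag{3}$$

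*Step 4: a large late increase gives many chances of success.* For an inlier $q$, define
$$F_{q,s}=\{\sigma\ge s,\ q\in U_{s-1},\ o_{s-1}(q)>I_{s-1}\}.$$
This event is determined by the first $s-1$ pivots. On it we have $Y_{s-1}>0$ and $I_{s-1}<z$, so $|U_{s-1}|\le2z$. If moreover $p_s=q$, then $Y_s>o_{s-1}(q)>I_s$, so $\tau=s$. Thus
$$\Pr[F_{q,s}]\le2z\Pr[\tau=s,\ p_s=q].\tag{4}$$

We claim that $H_{q,t}\subseteq F_{q,s}$ for every integer $s\in[t/2,t]$. Let $s_0=\lceil t/2\rceil$. On $H_{q,t}$ we have $4k\le s_0<t\le\sigma$, so $Z_{s_0}>0$. By (2),
$$I_{s-1}\le I_{s_0-1}<8kz/t<o_{t-1}(q)\le o_{s-1}(q),$$
which proves the claim.

The reciprocals of the integers in $[t/2,t]$ sum to at least $1/2$. Hence $\mathbf 1_{H_q}\le2\sum_{s\ge4k}\mathbf 1_{F_{q,s}}/s$. Taking expectations, applying (4) and summing over $q$ gives
$$\sum_q\Pr[H_q]\le4z\sum_{s\ge4k}\frac{\Pr[\tau=s]}s\le4z\,\mathbb E\Big[\frac1{\max\{\tau,k\}}\Big].\tag{5}$$

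Since $z\le kB$, inequalities (1), (3) and (5) yield $\Delta/2\le16B\,\mathbb E[k/\max\{\tau,k\}]$. □

**Lemma 3.** *A round contains a trial whose limit is at least its $\tau$ with probability at least $1-1/e$.*

*Proof.* Let $\pi_j=\Pr[\tau\le2^jk]$. Every value of $\tau$ satisfies
$$\frac k{\max\{\tau,k\}}\le2^{-L}+\sum_{j=0}^L2^{1-j}\,\mathbf 1[\tau\le2^jk].$$
Since $2^L\ge64\mu$, Lemma 2 gives $\sum_j2^{1-j}\pi_j\ge1/(64\mu)$. Hence $\sum_j2^{L+1-j}\pi_j\ge1$. The probability that no trial has the stated property is
$$\prod_{j=0}^L(1-\pi_j)^{2^{L+1-j}}\le1/e.\qquad\square$$

*Proof of Theorem 1(i).* By Lemma 3 and Fact 1, more than $\ell$ rounds are needed with probability at most $e^{-\ell}$. Proposition 1 gives the time and space bounds, and Lemma 1 gives correctness. □

### 3.3 Discussion

**Justification of the running time.** Both terms of Theorem 2 come from clusters that can be served only by a hidden point of another group. For the term $nk$, these points hide among the inliers. For the term $z\min\{z,k/\epsilon\}$, they hide among the outliers. Appendix A.2 gives both constructions.

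**Guessing $r^*$.** A binary search over all pairwise distances would begin by computing $\Theta(n^2)$ of them. However, a trial can be organized into $O(\log n)$ batches of comparisons with $r$. Appendix A.1 uses this to simulate trials at the unknown radius $r^*$.

**Reducing the data size.** While more than $2kz$ points remain, a pivot is an outlier with probability below $1/(2k)$. This part of the process can therefore be run once and shared by all trials. Each later pivot would still need a scan of $P$ to find its witnesses. Appendix A.3 avoids these scans in two ways, which give the two parts of Theorem 3.

## 4 Conclusion

For constant $\epsilon>0$, the $O(nk)$ time guarantee for fair $k$-center clustering with outliers does not require an exponentially small success probability. For small $\epsilon$, the worst-case cost is $nk/\epsilon$ up to a factor $\log(1/\epsilon)$. Our bounds do not match for all parameters: a gap remains when $k$ is large and either $z\ll n$ or $\epsilon\ll k/z$. It is open whether ratio 3 can always be achieved in time $nk+z\min\{z,k/\epsilon\}$ up to logarithmic factors.

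## A Missing Proofs

### A.1 Proof of Theorem 1(ii)

Let $\ell=\lceil a\log_2n\rceil$ for a sufficiently large constant $a$. Since $k,\mu\le n$, the number of trials in $\ell$ rounds and their limits are polynomial in $n$.

*Tests.* To *test* a value $x$, run at most $\ell$ rounds with radius $x$. If a trial accepts, the test *passes* and its solution is stored. A test takes $O(T\log n)$ time. A passing test yields a solution of radius $3x$. If $x\ge r^*$, the test passes with probability at least $1-e^{-\ell}$.

*Batches.* A trial with limit $K$ can be implemented as follows. At the start of a batch, draw $K\ell$ independent uniform points from the current remaining set $U$. Process them in order, skipping those that already lie in a cell and making the others pivots, until the trial ends. Each new pivot is uniform among the points remaining at that moment, so the distribution of the trial is unchanged.

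While more than half of $U$ remains, each draw gives a pivot with probability above $1/2$. Split the draws into $K$ blocks of $\ell$. If the batch neither ends the trial nor halves $U$, then some block gives no pivot while more than half of $U$ remains. This has probability at most $K2^{-\ell}$.

Call an execution of $\ell$ rounds at radius $r^*$ the *ideal execution*. With probability at least $1-1/(2n)$, all its trials end within $\lfloor\log_2n\rfloor+1$ batches, and one of them accepts.

*Simulation.* Simulate all trials of the ideal execution side by side, one batch per stage. In a stage, list $dist(p,q)$ and $dist(p,q)/2$ for every drawn point $p$ and every $q\in P$. These are $O(T\log^2n)$ values. To determine the cells and adjacencies, it suffices to know which of them are at most $r^*$.

Test the median $x$ of the undecided values, using fresh randomness.

- If the test passes, declare all undecided values that are at least $x$ to be greater than $r^*$.
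- Otherwise, declare all undecided values that are at most $x$ to be at most $r^*$.

After $O(\log n)$ tests, every value is decided. With linear-time median selection, a stage takes $O(T\log^2n)$ time, and all stages take $O(T\log^3n)$ time. Cut the simulation off if it exceeds this bound. Store its output if it produces a fair set.

Finally, evaluate the radius of each of the $O(\log^2n)$ stored sets, allowing $B-1$ removed points, and return the best. Each evaluation takes $O(nk)$ time.

*Correctness.* With probability at least $1-1/n$, the ideal execution behaves as stated above and every test with $x\ge r^*$ passes. Assume both. If a test with $x\le r^*$ passes, a solution of radius $3r^*$ is stored. Otherwise, every passing value exceeds $r^*$ and every failing value is below $r^*$. All declarations are then correct, so the simulation reproduces the ideal execution and stores a solution of radius $3r^*$. □

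### A.2 Proof of Theorem 2

The assumptions give $\Delta\le z/8$. We use a red group with quota 1 and a blue group with quota $k-1$. The points are divided into *classes*. Distinct points have distance 1 within a class and distance $M=\lambda+1$ otherwise. This is a metric, and $r^*\ge1$ because $n-z>k$.

A class is *served* if it contains a center. When $r^*=1$, a $\lambda$-approximation leaves fewer than $B$ points in unserved classes. Each instance below has a *large* class consisting of at least $B$ red points, so the red center must lie in it. By averaging over the random bits, it suffices to consider deterministic algorithms on a random instance. They are given the value 1 as the radius.

**The term $z\min\{z,k/\epsilon\}$.** Put
$$\kappa=k-1,\qquad w=\lceil2\Delta/\kappa\rceil,\qquad h=\lfloor z/(2w)\rfloor,\qquad b=z-hw.$$
Then $w\le z/(2\kappa)$, so $h\ge\kappa$. Also $b\ge z/2\ge24\kappa$.

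Create $h+\kappa$ *small* classes of $w$ red points each, and $b+\kappa$ blue points. The remaining $n-z-\kappa(w+1)\ge B$ points form the large class. Choose a uniformly random matching of size $\kappa$ between blue points and small classes. Each matched blue point joins its class, and the other blue points are singletons. Choosing the matched blue points as centers leaves $hw+b=z$ points unserved, so $r^*=1$.

An output with $f$ matched blue centers leaves at least $z+(\kappa-f)w$ points unserved. Success therefore requires $f>\kappa/2$.

Reveal everything except the matching. An informative query then asks whether one pair, consisting of a blue point and a small class, is matched. Suppose the algorithm makes at most $hb/12$ queries. Afterwards, let it query each of its blue centers against every small class. This adds at most $\kappa(h+\kappa)\le hb/12$ queries, and a successful run now discovers more than $\kappa/2$ matched pairs.

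Given the answers so far, the matching is uniform among the consistent ones. Let $e$ be an unqueried pair. In a consistent matching containing $e$, we may replace $e$ by any unqueried pair disjoint from the other $\kappa-1$ pairs. There are at least $hb-hb/6$ choices, and each gives a consistent matching. Each resulting matching arises in at most $\kappa$ ways. So $e$ is matched with conditional probability at most $6\kappa/(5hb)$.

The expected number of discovered pairs is thus at most $\kappa/5$. By Markov's inequality, the success probability is at most $2/5$. Hence more than $hb/12\ge z^2/(96w)$ queries are needed. Since $w=O(1+\epsilon z/k)$, this is $\Omega(z\min\{z,k/\epsilon\})$.

**The term $nk$.** Now put $\kappa=\lfloor(k-1)/2\rfloor$ and $w=\lceil4\Delta/\kappa\rceil$. The red points form a large class of size $B$, $\kappa$ small classes of size $w$, and $z-\lfloor\kappa/4\rfloor w$ singletons. There are at most $3z$ red points, so the number $N$ of blue points satisfies $N\ge n/2\ge144k$.

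Each blue point chooses a class independently. It chooses each small class with probability $4/N$, and it is then called *special*. Otherwise it chooses uniformly among $\kappa$ purely blue classes. Every class is chosen with probability at most $1/\kappa$.

A small class receives no blue point with probability at most $e^{-4}$. With probability at least $1-4e^{-4}>0.9$, at most $\kappa/4$ small classes receive none. In that case $2\kappa\le k-1$ blue centers serve all classes with a blue point, and $r^*=1$.

An output that serves at most $\kappa/2$ small classes leaves at least $z+\kappa w/4\ge B$ points unserved. Hence the expected number of special points in the output is at least $0.9\cdot\frac12\cdot\frac\kappa2>\kappa/5$.

Suppose the algorithm makes at most $Q$ queries. Call a blue point *fresh* while it has appeared in at most $\kappa/2$ queries, all with answer $M$. Condition on the answers so far and on the classes of all other points. The class of a fresh point then follows its original distribution, conditioned on avoiding classes of total probability at most $1/2$. So it lies in any given small class with probability at most $8/N$, and it is special with probability at most $8\kappa/N$.

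Each special point in the output is of one of three kinds.

1. It is fresh at the end. The expected number of these is at most $8k\kappa/N$.
2. It ceased to be fresh through an answer 1. Each query has two endpoints, so the expected number is at most $16Q/N$.
3. It was fresh just before its $(\lfloor\kappa/2\rfloor+1)$-th query. At most $4Q/\kappa$ points reach such a query, so the expected number is at most $32Q/N$.

Therefore $(8k\kappa+48Q)/N\ge\kappa/5$. Since $8k\le N/18$, we get $Q=\Omega(N\kappa)=\Omega(nk)$. The larger of the two bounds is at least half their sum. □

### A.3 Proof of Theorem 3

We describe an *attempt* that has the stated expected cost, returns only correct solutions, and succeeds with constant probability. Repeating independent attempts proves the theorem.

**Shared pivots.** Run the pivot process on $P$ until at most $2kz$ points remain or $k$ pivots have been drawn. Let $J_0$ be the set of pivots and $R$ the remaining set. Abandon the attempt if $|R|>2kz$.

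Each pivot is an outlier with conditional probability below $1/(2k)$. So the event $E$ that all of $J_0$ are inliers has probability at least $1/2$. On $E$ the attempt is not abandoned, because $k$ inlier pivots leave only outliers by Fact 1. Also on $E$, no inlier of $R$ shares its optimal center with a member of $J_0$.

For each $p\in J_0$, scan $P$ for its adjacent groups of positive quota, and keep only $k$ of them if there are more. This does not affect matchability. In an assignment of at most $k$ objects, a pivot with $k$ kept groups can be moved to one that no other object uses. The work so far takes $O(nk)$ time.

**Reduced trials.** A reduced trial is specified by a set $V\subseteq R$, a set $F\subseteq P$, and at most $2k$ *forced* objects, each with at most $k$ adjacent groups. It runs the pivot process on $V$ and looks for witnesses of the new pivots only in $F$. It rejects if the forced objects are not matchable. Otherwise it starts the greedy algorithm from them, which gives a maximum-weight matchable set among those containing them. It accepts if the selected new cells miss fewer than $B$ points of $V$.

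The output is formed from the witnesses as before. Coinciding witnesses only lower the group counts. The graph has $O(|F|+k^2)$ edges, so a round of reduced trials takes
$$O\big((kz+|F|+k^2)\,k\mu\log(2\mu)\big)\tag{6}$$
time, apart from one final $O(n)$ extension to a fair set.

Suppose that the forced objects and the new inlier pivots are always jointly matchable. Lemmas 2 and 3 hold for every $V\subseteq P$, so a round then accepts with probability at least $1-1/e$.

**Part (i).** Run one round with forced objects $J_0$, with $F=R$, and with
$$V=\{q\in R:dist(q,J_0)>3r\}.$$
Every point outside $V$ is within $4r$ of a witness of $J_0$. So an accepting trial gives a solution of radius $4r$.

If $q\in V$ is an inlier, then $dist(c(q),J_0)>2r$, and hence $c(q)\in F$. On $E$, the members of $J_0$ and the new inlier pivots have distinct optimal centers, so they are jointly matchable. The attempt succeeds with probability at least $(1-1/e)/2$, and (6) gives the time bound.

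**Part (ii).** For each group separately, run an independent pivot process on $P_i$ until at most $2z$ points remain. Call these pivots *proxies*. Let $F$ be the union of the remaining sets, so that $|F|\le2mz$. Every point outside $F$ is within $2r$ of a proxy from its own group.

Each proxy is an inlier with conditional probability above $1/2$, and each process has at most $k$ inlier pivots. So each group has at most $2k$ proxies in expectation, and this step takes $O(nk)$ expected time. Abandon the attempt if there are more than $8mk$ proxies, which has probability at most $1/4$.

For every set $H$ of at most $k$ proxies, run one round with this $F$ and with
$$V=\{q\in R:dist(q,H)>3r\}.$$
The forced objects are the members of $J_0$ and of $H$, treated as distinct from one another and from the new pivots. A member of $H$ is adjacent only to its own group and is its own witness. Points outside $R$ are within $3r$ of the witnesses of $J_0$, and points of $R\setminus V$ are within $3r$ of $H$. So an accepting trial gives a solution of radius $3r$.

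Assume $E$. Consider the optimal centers that are outside $F$ and are not of the form $c(p)$ with $p\in J_0$. For each of them, take a proxy of the same group within distance $2r$. Let $H$ be the set of these proxies.

For this $H$, every inlier $q\in V$ has $c(q)\in F$, since otherwise $dist(q,H)\le3r$. Assign each member $p$ of $J_0$, and each new inlier pivot $p$, to the group of $c(p)$. Assign each member of $H$ to the group of one optimal center that it represents. The optimal centers used are distinct, so these objects are jointly matchable.

The attempt therefore succeeds with probability at least $(1-1/e)/4$. There are at most $(8mk+1)^k$ sets $H$, and (6) gives the stated time. □
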